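# The Downlink Cost of Federated Learning: A Fourth-Root Law for High-Dimensional Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a parameter server (PS) must broadcast to train a $d$-dimensional model with $M$ devices whose losses are smooth and strongly convex with condition number $\kappa$. To isolate the downlink, we assume an error-free unlimited uplink, exact local gradients, and shared randomness. Accelerated gradient descent broadcasts $\tilde O(d\sqrt\kappa)$ bits. We first give a digital approach that reaches relative accuracy $\varepsilon$ with $O(d\kappa^{1/4}\log^2(\kappa/\varepsilon))$ broadcast bits, for any $M$ and any $d\ge\sqrt\kappa$. It uses quasi-polynomially many local gradient evaluations. We then prove that every approach needs $\Omega(d\min\{\kappa^{1/4},\sqrt M\}/\log\kappa)$ bits to reach a small constant accuracy. This converse holds when $\kappa$ and $M$ exceed a constant, $d$ exceeds a polynomial in $\kappa$, and the devices make at most $\exp(d/\mathrm{poly}(\kappa))$ evaluations. It allows arbitrary encoders and arbitrary local training. Hence the optimal exponent of $\kappa$ is $1/4$ once $M$ is of order $\sqrt\kappa$. Both bounds extend to a fading broadcast channel at fixed signal-to-noise ratio, with a further factor $\log M$ between them, and the converse then covers analog and hybrid transmission.

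## I. Introduction

In federated learning (FL), devices keep their data and train a common model with the help of a parameter server (PS). A device can evaluate only its own loss. Everything it learns about the other devices, including where its loss is worth evaluating, arrives over the downlink.

Amiri, Gündüz, Kulkarni, and Poor [1] studied this link as a bandwidth-limited fading broadcast channel. They compared a digital and an analog approach, and analyzed the latter for smooth strongly convex losses with an error-free uplink. Later works gave power schedules that preserve noise-free convergence rates [2], [3]. Downlink compression has been studied in parallel [4]–[6]. The best of these methods communicate $\tilde O(d\sqrt\kappa)$ bits, as does accelerated gradient descent without compression; see the comparison in [6]. Cutting-plane methods need $\tilde O(d^2)$ bits, which is no better when $d\ge\sqrt\kappa$.

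On the converse side, order $\sqrt\kappa$ rounds are necessary for a broad class of methods [7], but a round need not carry $d$ bits. The classical bound for unrestricted protocols is $\Omega(d\log(1/\varepsilon))$ bits of total communication [8]. The downlink bounds in [9], [10] concern nonconvex losses and particular families of compressors.

These results leave open the question underlying [1]: how much downlink does FL require when both the learning algorithm and the transmission method may be chosen freely? In this paper, we answer it up to logarithmic factors for smooth strongly convex losses, in high dimension and with at least order $\sqrt\kappa$ devices. With exact gradients, shared randomness, a free uplink, and a local evaluation budget between quasi-polynomial and $\exp(d/\mathrm{poly}(\kappa))$, the answer is $d\kappa^{1/4}$.

Our digital approach gives the devices very noisy copies of the model. The PS knows this noise and cancels its effect on the returned gradients. The noise therefore does not influence later iterates and never has to be refreshed. Our converse constructs a chain of losses in which many devices must be informed before the next link can be discovered. Its main step shows that a short common message cannot inform many of them at once.

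We build on several earlier ideas. Gaussian smoothing, acceleration over small balls, and reweighted gradients come from [11]–[13]. Our model update combines the method of multipliers [14] with Hessian-driven damping [15], and we use randomly shifted rounding as in [16]. The hard losses use hidden random chains [17], Moreau smoothing [18], and a variant of the wall function of [11]. The proof of Lemma 2 exchanges linear measurements for a Gaussian channel, in the spirit of [19], [20], but does so under conditioning on an exponentially rare event.

Section II gives the system model. Section III presents the digital approach, and Section IV presents the converse. Section V concludes, and the Appendices contain the proofs.

*Notation:* We write $[n]=\{1,\dots,n\}$, $x\cdot y$ for the inner product, and $\|\cdot\|$ for the Euclidean or operator norm. Relative entropy in nats is $D(\cdot\|\cdot)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Symbols introduced in Section III or IV are local to that section and its appendices.

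## II. System Model

The goal is to find the minimizer $\theta^*$ of
$$F(\theta)=\frac1M\sum_{m=1}^M F_m(\theta),\qquad\theta\in\mathbb R^d .$$

**Assumption 1.** Each $F_m$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$.

**Assumption 2.** The initial model satisfies $\|\theta(0)-\theta^*\|\le R$.

All parties know $d,M,L,\mu,R,\theta(0)$, and have shared and private randomness. No similarity among the losses is assumed. Device $m$ accesses its loss through at most $Q$ adaptive *queries*, each returning $F_m(x)$ and $\nabla F_m(x)$ at a point of its choice. Other computation is free.

Training takes a fixed number of slots. In each slot the PS transmits one symbol, which may depend on everything it has received. Before and after each slot, the devices may make queries and send arbitrary error-free messages to the PS. They do not hear one another. We consider two downlinks.

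- *Bit pipe.* The symbol is one bit, received by every device.
- *Fading broadcast channel* [1]. The symbol is $X\in\mathbb C$, with expected power at most $P$ on average over the slots. Device $m$ receives $h_mX+Z_m$ and knows $h_m$. The gains $h_m\sim\mathcal{CN}(0,1)$ and noises $Z_m\sim\mathcal{CN}(0,1)$ are independent across devices and slots.

An approach is *$\varepsilon$-accurate*, for $0<\varepsilon<1$, if for all admissible losses the PS outputs $\hat\theta$ with $\|\hat\theta-\theta^*\|\le\varepsilon R$ with probability at least $2/3$.

## III. Digital Downlink Approach

We rescale so that $\mu=R=1$ and $\theta(0)=0$. Let $\Lambda=\ln(2\kappa/\varepsilon)$, and let "poly" denote a quantity bounded by $(2\kappa/\varepsilon)^C$. For a tuple $\lambda=(\lambda_m)_{m\in[M]}$, we write $\bar\lambda$ for its average. Inner products and squared norms of tuples are averaged over $m$, and a single vector is identified with a constant tuple.

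### A. Smoothed Local Losses

Set $N=\lceil\kappa^{1/4}\rceil$, $a=2\kappa/N$, and $f_m=F_m-\frac12\|\cdot\|^2$. Define
$$H_m(q)=\min_p\Big\{f_m(p)+\frac a2\|p-q\|^2\Big\},\qquad \tilde H_m(q,\sigma)=\mathbb E\,H_m(q+\sigma\xi),\quad \xi\sim\mathcal N(0,I/d).$$
The function $H_m$ is convex and $\beta$-smooth, where $1/\beta=1/a+1/\kappa$. Device $m$ computes $\nabla H_m$ by local gradient descent. Since $\mathbb E\|u+t\xi\|^2=\|u\|^2+t^2$, the function $\tilde H_m$ is jointly convex and $\beta$-smooth in $(q,\sigma)$.

### B. Compression Technique

Each global iteration solves an equation of the form
$$(N+1)y+\frac1M\sum_m\nabla_q\tilde H_m(y+\hat\lambda_m/a,\sigma)=b. \tag{1}$$
The next lemma solves it for about the cost of one model broadcast, provided that the solution is within $\sigma$ of a known point.

**Lemma 1.** *Suppose that all parties know $x$ and $\sigma>0$, device $m$ knows $\hat\lambda_m$, and the PS knows $b$. Let $y^\circ$ solve (1). Suppose that $\sigma$, $1/\sigma$, $1/\delta$, $\|y^\circ-x\|$, and $\|\hat\lambda-(\nabla f_m(x))_m\|$ are at most poly. There is a procedure with $J=O(\sqrt\kappa\Lambda)$ prefix-free downlink messages and $\exp(O(\ln^2(2d\kappa/\varepsilon)))$ queries per device that agrees, with probability at least $1-\delta$, with an ideal procedure. The ideal procedure gives the PS a point within $\delta$ of $y^\circ$, and its expected number of broadcast bits is*
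$$O\big(J+d\Lambda(1+\|y^\circ-x\|^2/\sigma^2)\big).$$

*Proof.* See Appendix B. ∎

### C. Model Update

Let $\sigma_t=\sqrt N\,(1+\frac1{16N})^{-t}$ and $T=\lceil CN\Lambda\rceil$, and let $\delta=1/\mathrm{poly}$ be sufficiently small. Start from $y_0=z_0=0$.

Device $m$ first computes a $\delta$-approximation $\hat\lambda_{m,0}$ of the fixed point $\lambda_{m,0}$ of the map $\lambda\mapsto\nabla_q\tilde H_m(\lambda/a,\sigma_0)$. This map contracts by the factor $\kappa/(\kappa+a)$. Thus $O(N\Lambda)$ Monte Carlo iterations from $\nabla f_m(0)$ suffice, with no communication.

**Algorithm 1.** For $t=0,\dots,T-1$:

1. All parties set $x_t=(z_t+Ny_t)/(N+1)$. The PS collects the average $\bar{\hat\lambda}_t$.
2. They apply Lemma 1 with $x=x_t$, $\sigma=\sigma_{t+1}$, $\hat\lambda=\hat\lambda_t$, and $b=Ny_t+\frac N{N+1}(z_t+\bar{\hat\lambda}_t)$.
3. The PS rounds the result to a point $y_{t+1}$ of a fixed $\delta$-net of a ball of radius poly, and broadcasts it with $O(d\Lambda)$ bits.
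4. All parties set $z_{t+1}=(N+1)y_{t+1}-Ny_t$.
5. Device $m$ forms a Monte Carlo estimate $\hat\lambda_{m,t+1}$ of $\lambda_{m,t+1}=\nabla_q\tilde H_m(y_{t+1}+\hat\lambda_{m,t}/a,\sigma_{t+1})$.

The output is $z_T$.

**Theorem 1.** *Under Assumptions 1 and 2, let $d\ge\sqrt\kappa$ and $Q\ge\exp(C\ln^2(2d\kappa/\varepsilon))$. For every $M$, there is an $\varepsilon$-accurate approach that uses at most*
$$C\,d\,\kappa^{1/4}\ln^2(2\kappa/\varepsilon)$$
*slots of the bit pipe. If also $d\ge C\sqrt\kappa\ln(2M\kappa/\varepsilon)$, the same holds on the fading channel, with the constant in the number of slots depending on $P$.*

*Proof.* See Appendix A. ∎

**Remark 1.** The exponent balances two effects. Momentum makes $y_{t+1}$ predictable to relative precision $N^{-3/2}$, and noise of that size is harmless at curvature $N^3$. Local training reduces the relevant curvature from $\kappa$ to order $\kappa/N$. The two agree when $N^4=\kappa$.

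## IV. Converse for Arbitrary Downlink Approaches

### A. Preliminaries

The main tool concerns a device that sees noisy linear measurements of a vector $v$ and tries to guess the noise. The lemma says that guessing is hard for all but an $e^{-cd}$ fraction of the vectors $v$. A message of much fewer than $d$ bits about $v$ therefore does not help, however small the noise is.

**Lemma 2.** *There are absolute constants $c_0,c,C_1>0$ with the following property. Let $k=\lfloor c_0d\rfloor$, $0<C_1s\le\alpha\le1$, and $k\ge s^{-60}$. Let $v\sim\mathcal N(0,I_d/d)$, $\xi\sim\mathcal N(0,I_k/k)$, a matrix $A\in\mathbb R^{k\times d}$ with iid $\mathcal N(0,1/k)$ entries, and a random variable $\omega$ be independent. Let $\mathcal L$ be a list of at most $e^{s^2k}$ vectors in the unit ball of $\mathbb R^k$, determined by $(\omega,A,Av-s\xi)$. Then, with probability at least $1-e^{-cd}$ over $v$,*
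$$\Pr\big\{\exists p\in\mathcal L:\ p\cdot(\xi+sAv)>\alpha\ \big|\ v\big\}\le e^{-c\alpha^2d}.$$

*Proof.* See Appendix D. ∎

We now define the hard losses. Let $n$ be the largest even integer not exceeding $c\min\{\kappa^{1/4},\sqrt M\}$, for a small constant $c$. Set
$$K=\lceil40C_1^2\rceil n,\qquad s=K^{-1/2},\qquad\tau=K^{-4}.$$
For $i\in[n+1]$ and $r,b\in[K]$, draw independent $v_{i,r}$, $A_{i,b}$, and $\xi_{i,r,b}$, distributed as in Lemma 2. Put
$$o_{i,r,b}=A_{i,b}v_{i,r}-s\xi_{i,r,b},\qquad z_{i,r,b}=\xi_{i,r,b}+sA_{i,b}v_{i,r},$$
$$w_{i,r,b}=A_{i,b}^{\top}z_{i,r,b},\qquad \bar w_i=\frac1K\sum_{r,b}w_{i,r,b}.$$
We call $i$ the *layer*. *Row* $(i,r)$ consists of $v_{i,r}$ and $(\xi_{i,r,b})_{b\in[K]}$.

Fix $(i,b)\in[n]\times[K]$, and write $A=A_{i,b}$. Its *flat vectors* are the $Av_{j,r}$ with $j\ne i$, and the $o_{i,r,b}$. Let $\mathcal P$ be the convex set of $p\in\mathbb R^k$ such that
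$$\|p\|\le1,\qquad |p\cdot f|\le\tau\ \text{ for every flat vector } f,\qquad\sum_r\big(|p\cdot z_{i,r,b}|-\tau\big)_+\le C_1 .$$
Define the convex *wall* and *link* functions
$$W(x)=C_1\max_{p\in\mathcal P}p\cdot Ax+2K\tau\|x\|,$$
$$\ell(x)=\sum_r\max\{w_{i,r,b}\cdot x,\ \tau\|x\|\}-\sum_{b'}w_{i+1,b,b'}\cdot x,$$
and let $g_{i,b}=\max\{W,\ell\}$. The loss of type $(i,b)$ is
$$\frac12\|x\|^2-\sqrt n\,\bar w_1\cdot x+\vartheta\min_{x'}\Big\{n^{3/2}g_{i,b}(x')+\frac\kappa8\|x-x'\|^2\Big\}. \tag{2}$$
Each type is assigned to $M'=\lfloor M/(nK)\rfloor$ devices, and $\vartheta=M/(nKM')\in[1,2]$. The remaining devices hold only the first two terms of (2). Every loss is $1$-strongly convex and $\kappa$-smooth.

The link of type $(i,b)$ contains row $(i+1,b)$. The wall hides this row until a device of that type finds a direction correlated with its vectors $z_{i,r,b}$.

### B. Lower Bound

**Theorem 2.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $\kappa,M\ge C$, $d\ge\kappa^C$, and $MQ\le\exp(d/\kappa^C)$. Every $\varepsilon_0$-accurate approach under Assumptions 1 and 2 uses at least*
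$$\frac{c\,d\,\min\{\kappa^{1/4},\sqrt M\}}{\mathsf C\,\ln\kappa}$$
*slots. Here $\mathsf C=1$ for the bit pipe, and $\mathsf C=1+\ln(1+MP)$ for the fading channel, even if the PS knows the current gains.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Suppose that the hypotheses of Theorems 1 and 2 hold, $M\ge\sqrt\kappa$, and $1/\kappa\le\varepsilon\le\varepsilon_0$. The least number $B^*$ of broadcast bits of an $\varepsilon$-accurate approach satisfies*
$$\frac{c\,d\kappa^{1/4}}{\ln\kappa}\le B^*\le C\,d\kappa^{1/4}\ln^2\kappa .$$

**Remark 2.** The two conditions on $Q$ are compatible when, for example, $M\le d$ and $d$ exceeds a sufficiently large power of $\kappa$. In that regime, and at fixed $P$, no analog or hybrid approach improves on the worst-case channel uses of Theorem 1 by more than $O(\ln^3\kappa\,\ln M)$. This compares optimal approaches, so it does not conflict with the experiments of [1], which compare two particular ones.

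## V. Conclusions

We have shown that the downlink cost of smooth strongly convex FL is $d\kappa^{1/4}$ up to logarithmic factors, in the regime of Corollary 1. The result is information-theoretic: the digital approach uses quasi-polynomially many queries and uplink messages, and the converse needs a large dimension. We have not determined the cost with polynomially many queries, with stochastic gradients, or with fewer than order $\sqrt\kappa$ devices.

## Appendix A: Proof of Theorem 1

By Chebyshev's inequality, poly many samples per estimate ensure $\|\hat\lambda_t-\lambda_t\|\le\delta$ for all $t$, with probability at least $0.99$. We analyze the run that uses the ideal procedure of Lemma 1 and stops if one of these estimates fails.

Let $q_0=\lambda_0/a$ and $q_{t+1}=y_{t+1}+\hat\lambda_t/a$. Define
$$p_t=q_t-\lambda_t/a,\qquad \rho_t=\frac1M\sum_m\partial_\sigma\tilde H_m(q_{m,t},\sigma_t)\in[0,a\sigma_t].$$
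For any sequence $u$, write $\Delta u_t=u_t-u_{t-1}$ and $u_t^+=u_t+N\Delta u_t$. Then $z_t=y_t^+$. Put $w_t=\lambda_t^+$, with $\lambda_{-1}=\lambda_0$.

Equation (1) and the relation $y_t=p_t+\Delta\lambda_t/a+O(\delta)$ give, for $t\ge1$,
$$N\Delta z_t=-z_t-\bar w_t+O(\kappa^2\delta),\qquad z_t=p_t^++\Delta w_t/a+O(\kappa^2\delta). \tag{3}$$
Let $\lambda_m^*=\nabla f_m(\theta^*)$, so that $\theta^*+\bar\lambda^*=0$. From now on, subtract $\theta^*$ from $x_t,y_t,z_t,p_t$, and subtract $\lambda^*$ from $\lambda_t,w_t$. This preserves (3).

A convex $\beta$-smooth function $h$ satisfies
$$(\nabla h(u)-\nabla h(u'))\cdot(u-u')\ge\|\nabla h(u)-\nabla h(u')\|^2/\beta .$$
Apply this to $\tilde H_m$, comparing $(q_{m,t},\sigma_t)$ first with $(\theta^*+\lambda_m^*/a,0)$ and then with $(q_{m,t-1},\sigma_{t-1})$. Since $1/\beta=1/a+1/\kappa$, we obtain
$$S_t:=\lambda_t\cdot p_t+\rho_t\sigma_t\ge\frac{\|\lambda_t\|^2}\kappa,\qquad D_t:=\Delta\lambda_t\cdot\Delta p_t+\Delta\rho_t\Delta\sigma_t\ge\frac{\|\Delta\lambda_t\|^2}\kappa .$$
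In particular, $\|w_t\|^2\le2\kappa(S_t+N^2D_t)$. Direct expansion gives
$$w_t\cdot p_t^++\rho_t^+\sigma_t^+=S_t+N\Delta S_t+N(N+1)D_t. \tag{4}$$

Define $E_t=\frac12\|z_t\|^2+S_t+\|w_t\|^2/(4\kappa)$, and note that $4\kappa=2aN$. Take the inner product of the first equation in (3) with $z_t/N$, and substitute the second equation and (4). Without the error terms, this yields
$$\Delta E_t+\tfrac12\|\Delta z_t\|^2\le-\frac{\|z_t\|^2+S_t+N^2D_t}N+\frac{\rho_t^+\sigma_t^+}N\le-\frac{E_t}{2N}+\frac{\rho_t^+\sigma_t^+}N .$$
The error terms add at most $C\kappa^3\delta\sqrt{E_t}$. For small $\delta$, this is at most $E_t/(4N)+a\sigma_t^2/N$.

Let $e_t=E_t/\sigma_t^2$ and $\pi_t=\rho_t/\sigma_t\in[0,a]$. We have $\sigma_t^+=\frac{15}{16}\sigma_t$, $\rho_t^+\le(N\Delta\pi_t+a)\sigma_t$, and $\sigma_{t-1}^2\le(1+\frac1{4N})\sigma_t^2$. Hence
$$\Big(1+\frac1{4N}\Big)\Delta e_t+\frac{\|\Delta z_t\|^2}{2\sigma_t^2}\le\frac{15}{16}\Delta\pi_t+\frac{2a}N .$$
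Initially $\|p_0\|\le1$, so $S_0\le\sqrt{\kappa S_0}+2\kappa$. This gives $S_0\le4\kappa$ and $e_0\le3a$. Summing, we find for all $t\le T$ that
$$e_t+\sum_{j\le t}\frac{\|\Delta z_j\|^2}{2\sigma_j^2}\le Ca\Lambda. \tag{5}$$

Thus $\|z_T\|^2\le Ca\Lambda\sigma_T^2\le\varepsilon^2$. Bound (5) also holds when the last step is solved exactly, and $y_t$ is a convex combination of $z_0,\dots,z_t$. By induction, the poly bounds required in steps 2 and 3 of Algorithm 1 are therefore satisfied.

Since $y_t-x_{t-1}=\Delta z_t/(N+1)$, Lemma 1 and (5) bound the expected number of bits by
$$O\big(TJ+d\Lambda(T+a\Lambda/N^2)\big)=O(dN\Lambda^2).$$
Here we used $a/N^2\le2N$ and $d\ge\sqrt\kappa$. Stop the algorithm at $100$ times this bound. Markov's inequality and the coupling in Lemma 1 show that it succeeds with probability at least $0.9$.

On the fading channel, antipodal signaling gives each device a binary symmetric channel whose crossover probability is below $1/2$ and depends only on $P$. Split each message into packets of $\lceil d/\sqrt\kappa\rceil$ bits. There are $O(TJ)$ messages, so padding adds $O(dN\Lambda^2)$ bits. By the channel coding theorem, a code whose rate depends only on $P$ has packet error probability at most $e^{-d/\sqrt\kappa}$ at each device. A union bound over packets and devices completes the proof. ∎

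## Appendix B: Proof of Lemma 1

Equation (1) states that $\nabla\Psi(y)=0$ for a function $\Psi$ that is $(N+1)$-strongly convex and $L'$-smooth, with $L'=N+1+a$.

**Ideal procedure.** The PS runs $J$ steps of gradient descent with step size $1/L'$ from $u_0=x$. It rounds each exact gradient to a grid of spacing $\delta_1/\sqrt d$ with a fresh uniform shift, where $\delta_1=\min\{\delta,\sigma\}/(4J^2)$.

Gradient steps are nonexpansive, so $u_j$ is within $j\delta_1$ of the unrounded iterate $u_j'$. Hence $J=O(\sqrt\kappa\Lambda)$ steps give $\|u_J-y^\circ\|\le\delta$. The unrounded iterates satisfy the standard inequalities
$$\|u_j'-u_{j-1}'\|^2\le\frac2{L'}\big(\Psi(u_{j-1}')-\Psi(u_j')\big),\qquad\sum_{j\ge1}\|u_j'-u_{j-1}'\|^2\le\|x-y^\circ\|^2,$$
$$\sum_{j\ge1}\big(\Psi(u_j')-\Psi(y^\circ)\big)\le\frac{L'}2\|x-y^\circ\|^2 .$$
Summation by parts gives $\sum_jj\|u_j'-u_{j-1}'\|^2\le2\|x-y^\circ\|^2$. Therefore
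$$\sum_{j\le J}j\|u_j-u_{j-1}\|^2\le4\|x-y^\circ\|^2+\sigma^2. \tag{6}$$

**Downlink.** We use the following consequence of the Poisson functional representation [21]. Suppose that an encoder knows a law $\nu$ and all parties know $\nu_0$. With shared randomness, a prefix-free message of expected length $O(1+D(\nu\|\nu_0))$ gives all parties a common sample with law exactly $\nu$.

Starting from $\hat u_0=x$, use this with fresh randomness to deliver
$$\hat u_j-\hat u_{j-1}\sim\mathcal N(u_j-u_{j-1},s_j^2I),\qquad s_j^2=\frac{\sigma^2}{16dj(1+\ln J)},$$
with $\nu_0=\mathcal N(0,s_j^2I)$. The relative entropy is $\|u_j-u_{j-1}\|^2/(2s_j^2)$, so (6) gives the claimed number of bits.

The ideal iterates do not depend on the delivered noise. Consequently $\hat u_j=u_j+\varrho_j\sigma\zeta/\sqrt d$, where $\varrho_j\le1/4$ is deterministic and $\zeta\sim\mathcal N(0,I)$ is independent of $u_j$. The PS knows $\zeta$.

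**Noise cancellation.** Fix $j$, write $\varrho=\varrho_j$, and let
$$h(g)=\frac1M\sum_m\nabla H_m\big(u_j+\hat\lambda_m/a+\sigma g/\sqrt d\big).$$
Let $h=\sum_{l\ge0}h_l$ be its Hermite expansion. The PS needs the constant term $h_0$. The variance of $h$ is at most $a^2\sigma^2$.

For a shared sample $\xi\sim\mathcal N(0,I)$, the devices can evaluate $h(\varrho\zeta+\sqrt{1-\varrho^2}\,\xi)$ using only $\hat u_j$. By Mehler's formula, its mean over $\xi$ is $G(\zeta)=\sum_l\varrho^lh_l(\zeta)$.

The operator $\mathsf N=\sum_i(\zeta_i\partial_{\zeta_i}-\partial_{\zeta_i}^2)$ multiplies $h_l$ by $l$. For an integer $k\ge1$, let $\phi(l)=\prod_{i=1}^k(1-l/i)$. Then $\phi(0)=1$, $\phi$ vanishes on $[k]$, and $|\phi(l)|\le2^l$. By orthogonality,
$$\mathbb E\|\phi(\mathsf N)G(\zeta)-h_0\|^2\le4^{-k}a^2\sigma^2 .$$

By Gaussian integration by parts, differentiating $\mathbb E_\xi[U(\zeta,\xi)\,h(\varrho\zeta+\sqrt{1-\varrho^2}\,\xi)]$ in $\zeta_i$ replaces the polynomial weight $U$ by
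$$\partial_{\zeta_i}U+\frac{\varrho}{\sqrt{1-\varrho^2}}\big(\xi_iU-\partial_{\xi_i}U\big).$$
Thus $\phi(\mathsf N)G(\zeta)$ is such an expectation, with a weight $U$ of degree at most $2k$ and $\mathbb E_\xi U=1$. Each factor of $\phi(\mathsf N)$ multiplies the sum of the absolute coefficients by at most $Cdk^2$. Hence $\mathbb EU^4\le(Cdk)^{Ck}$.

The PS estimates $h_0$ by $h(\varrho\zeta)$ plus the average of
$$U(\zeta,\xi)\big[h(\varrho\zeta+\sqrt{1-\varrho^2}\,\xi)-h(\varrho\zeta)\big]$$
over $Q_0$ samples. The mean squared error is at most $(4^{-k}+(Cdk)^{Ck}/Q_0)a^2\sigma^2$. With $k=O(\ln(2d\kappa/\varepsilon))$ and $Q_0=e^{O(k^2)}$, the expected error is below $\delta\delta_1/(2dJ)$.

Each value $\nabla H_m(y+\hat\lambda_m/a)$ is computed by local gradient descent started at $y$. The initial gradients $\nabla f_m(y)-\hat\lambda_m$ have root mean square at most poly. Thus $O(Nk^2)$ local steps per sample keep the total expected error below $\delta\delta_1/(dJ)$.

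The actual procedure uses this estimate in place of $h_0$. Two vectors at distance $e$ are rounded differently with probability at most $de/\delta_1$. A union bound along the ideal trajectory shows that the two procedures agree with probability at least $1-\delta$. ∎

## Appendix C: Proof of Theorem 2

Run the approach on the random losses (2), with $\theta(0)=0$. The hypotheses allow us to take $n$ large and $d$ larger than any fixed power of $K$. We treat all devices of one type as a single device making at most $MQ$ queries. Let $Y$ denote all downlink outputs and gains.

### 1) Location of the minimizer

Call the instance *regular* if all $\|A_{i,b}\|\le C$ and each of the following inner products is within $\tau^2$ of its mean:

- those among the vectors $v_{i,r}$ and $w_{i,r,b}$;
- for each $(i,b)$, those among the vectors $A_{i,b}v_{j,r}$ and $\xi_{i,r,b}$.

Each has variance $O(1/d)$, so the instance is regular with probability at least $0.99$. In the first family, the only nonzero means are
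$$\mathbb E\|v_{i,r}\|^2=1,\quad\mathbb E\,w_{i,r,b}\cdot v_{i,r}=s,\quad\mathbb E\|w_{i,r,b}\|^2=O(1),\quad\mathbb E\,w_{i,r,b}\cdot w_{i,r,b'}=s^2\ \ (b\ne b').$$
Every flat vector $f$ of type $(i,b)$ has $\mathbb E\,z_{i,r,b}\cdot f=0$. Regularity therefore implies
$$\sum_r|z_{i,r,b}\cdot f|\le\tau. \tag{7}$$

Assume regularity, and let $\bar x=(nK)^{-1/2}\sum_{i,r}v_{i,r}$. Every $w_{i,r,b}\cdot\bar x$ is within $\tau$ of $1/(K\sqrt n)$, so $\ell(\bar x)\le CK\tau$. Since $A_{i,b}v_{i,r}=(o_{i,r,b}+sz_{i,r,b})/(1+s^2)$, the definition of $\mathcal P$ gives
$$W(\bar x)\le\frac{C_1^2}{K\sqrt n}+CK\tau .$$
It follows that $F(\bar x)\le\frac12-1+\frac1{40}+O(1/n)\le-0.4$.

For a lower bound, let $\beta_i=\min\{1,2(n+1-i)/n\}$. As $W\ge0$,
$$g_{i,b}(x)\ge\beta_i\Big(\sum_rw_{i,r,b}-\sum_{b'}w_{i+1,b,b'}\Big)\cdot x .$$
The vector in parentheses has squared norm at most $CK$. The minimization in (2) lowers the corresponding linear function by at most $Cn^3K/\kappa\le0.1$. Averaging over types and summing by parts gives
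$$F(x)\ge\tfrac12\|x\|^2-u\cdot x-0.1,\qquad u=\frac2{\sqrt n}\sum_{i=n/2+2}^{n+1}\bar w_i,\qquad\|u\|\le C .$$
Hence $u\cdot\theta^*\ge0.3+\frac12\|\theta^*\|^2$. In particular, Assumption 2 holds with an absolute constant $R$. For a small absolute $\varepsilon_0$, every successful output satisfies
$$u\cdot\hat\theta\ge0.2,\qquad\|\hat\theta\|\le2R. \tag{8}$$

### 2) An idealized run

We maintain a set of *known* rows, initially those of layer 1. Every type is initially *closed*. A query $x$ by type $(i,b)$ is answered using (2), with $g_{i,b}$ replaced as follows.

*Closed type.* Use
$$W^\circ(x)=C_1\max_{p\in\mathcal P^\circ}p\cdot Ax+2K\tau\|x\|,$$
where $\mathcal P^\circ$ imposes only $\|p\|\le1$ and the flat-vector constraints of known rows. Let $x^\circ$ be the minimizer in (2). Let $p^\circ$ be the least-norm maximizer at $x^\circ$ that yields a subgradient certifying the optimality of $x^\circ$. If
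$$\sum_{r:\ (i,r)\text{ known}}|p^\circ\cdot z_{i,r,b}|\le C_1, \tag{9}$$
answer with $W^\circ$. Otherwise declare the type *open*, make row $(i+1,b)$ known, and answer as below.

*Open type.* Use $g_{i,b}$, with all vectors derived from unknown rows replaced by zero. Define $x^\circ$ and $p^\circ$ in the same way. If the wall does not enter the certifying subgradient, take its least-norm maximizer.

Given the matrices, the seeds, and the channel randomness, this run depends only on known rows. At every moment, the unknown rows therefore retain their original independent laws.

Call the run *safe* if, for every pair $(x^\circ,p^\circ)$ used in an answer to any type $(i,b)$, and every row $(j,r)$ unknown at that time,
$$|p^\circ\cdot A_{i,b}v_{j,r}|\le\tfrac\tau2,\qquad|p^\circ\cdot\xi_{j,r,b}|\le\tfrac\tau2,\qquad|w_{j,r,b'}\cdot x^\circ|\le\tau\|x^\circ\|\quad\text{for all }b'.$$
We also require the last inequality with $\hat\theta$ in place of $x^\circ$ at the end of the run. When the matrix norms are bounded, each condition fails with probability at most $2e^{-c\tau^2d}$. By the bound on $MQ$, the instance is regular and the run is safe with probability at least $0.98$.

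On this event, the idealized and actual runs coincide. To prove this, it suffices to show that the subgradient certifying $x^\circ$ is a subgradient of the true $g_{i,b}$, and that the two functions agree at $x^\circ$.

Safety, together with (9) for a closed type, gives $p^\circ\in\mathcal P$. The true wall is at most the substituted wall, so it has the same value at $x^\circ$ and admits the same subgradient. For an open type, the true link is at least the substituted link and equals it at $x^\circ$. This settles the open case.

For a closed type, it remains to check that $\ell(x^\circ)\le W(x^\circ)$. Optimality of $p^\circ$ gives $\eta\ge0$ and coefficients $c_f$ with
$$Ax^\circ=\eta p^\circ+\sum_fc_ff,\qquad p^\circ\cdot Ax^\circ=\eta+\tau\sum_f|c_f|.$$
By (7) and (9), the sum of $|w_{i,r,b}\cdot x^\circ|$ over known rows is at most $C_1\,p^\circ\cdot Ax^\circ$. Row $(i+1,b)$ is unknown, so safety gives
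$$\ell(x^\circ)\le C_1\,p^\circ\cdot Ax^\circ+2K\tau\|x^\circ\|=W(x^\circ).$$

Finally, safety and (8) imply that success requires a known row in some layer $i\ge n/2+2$. A type can open only after a row of its own layer is known. Thus, with probability at least $1/2$, every layer up to $n/2+2$ acquires a known row, and they do so in order.

### 3) Progress implies many successful guesses

Let $h=\lceil\log_2K\rceil$, $n'=\lfloor n/(2h)\rfloor$, and $J_\nu=2+\nu h$.

For $\nu\in[n']$ and $J_{\nu-1}\le j<J_\nu$, define a list $\mathcal L_{j,b}$ as follows. Simulate type $(j,b)$ from $Y$ and the seeds, always answering with $W^\circ$. Do this for every schedule by which rows of layers below $J_\nu$ could become known, and collect all the vectors $p^\circ$.

The list has at most $(MQ+1)^{(n+1)K+1}\le e^{s^2k}$ elements. It depends on layer $j$ only through $A_{j,b}$ and $(o_{j,r,b})_r$.

Let $\mathcal E_\nu$ be the event that there are $j\in[J_{\nu-1},J_\nu)$ and nonempty sets $S,B\subseteq[K]$ with $|B|\ge|S|/2$ such that
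$$\text{for every }b\in B,\text{ some }p\in\mathcal L_{j,b}\text{ satisfies }\sum_{r\in S}|p\cdot z_{j,r,b}|>C_1. \tag{10}$$

Consider the moment when layer $J_\nu$ acquires its first known row, and let $S_j$ index the known rows of layer $j$. Since $|S_{J_\nu}|=1$ and $|S_{J_{\nu-1}}|\le2^h$, some $j\in[J_{\nu-1},J_\nu)$ has $|S_{j+1}|\ge|S_j|/2$. Every type $(j,b)$ with $b\in S_{j+1}$ has violated (9), so $\mathcal E_\nu$ holds. Under the actual joint law $\mathbb P$ of the instance, the seeds, and $Y$, we conclude that
$$\mathbb P\Big(\bigcap_{\nu\le n'}\mathcal E_\nu\Big)\ge\frac12. \tag{11}$$

### 4) A fixed transcript rarely succeeds

Now fix $Y$ and the seeds, and draw the instance independently of them. Fix $j,S,B$, and condition on all layers other than $j$. Let $\alpha=\min\{1,C_1/\sqrt{|S|}\}$. Then $\alpha\ge C_1s$ and $\alpha^2|B|\ge1$.

For $\chi\in\{\pm1\}^S$, put $v^\chi=|S|^{-1/2}\sum_{r\in S}\chi_rv_{j,r}$, and define $\xi_b^\chi$ likewise. If the condition in (10) holds for $b$, then
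$$p\cdot(\xi_b^\chi+sA_{j,b}v^\chi)>\alpha$$
for some $\chi$ and some $p\in\mathcal L_{j,b}$.

Complete $\chi/\sqrt{|S|}$ to an orthonormal basis of $\mathbb R^K$. Condition on the other linear combinations of the $v_{j,r}$, and let $\omega$ consist of the other combinations of the $\xi_{j,r,b}$. Lemma 2 then applies.

Hence, outside an event of probability $K2^Ke^{-cd}$ over $(v_{j,r})_r$, each $b$ satisfies (10) with conditional probability at most $2^Ke^{-c\alpha^2d}$. Given $(v_{j,r})_r$, these events are independent across $b$. So (10) has probability at most $(K2^K+2^{K^2})e^{-cd}$.

Take a union bound over $j,S,B$, and recall that $d\gg K^2$. Given the layers below $J_{\nu-1}$, the event $\mathcal E_\nu$ has probability at most $e^{-cd}$. It depends only on layers below $J_\nu$. Therefore any law $\mathbb Q$ under which the instance is independent of $Y$ and the seeds satisfies
$$\mathbb Q\Big(\bigcap_{\nu\le n'}\mathcal E_\nu\Big)\le e^{-cdn'}. \tag{12}$$

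### 5) The channel

By (11), (12), and data processing, $D(\mathbb P\|\mathbb Q)\ge cdn'/2-\ln2$.

For the bit pipe, let $Y$ be uniform under $\mathbb Q$. Each slot contributes $\ln2$ to the relative entropy.

For the fading channel, let the gain vector $\mathbf h$ keep its law under $\mathbb Q$, and let the output vector given $\mathbf h$ be $\mathcal{CN}(0,I+P\mathbf h\mathbf h^*)$. By the chain rule and convexity, a slot contributes at most
$$\mathbb E\ln(1+P\|\mathbf h\|^2)+\mathbb E|X|^2/P .$$
Its average over the slots is at most $1+\ln(1+MP)$.

In both cases, the number of slots is at least $cdn'/\mathsf C$. Since $n'\ge cn/\ln\kappa$, the theorem follows. ∎

## Appendix D: Proof of Lemma 2

### 1) Reduction

Except with probability $e^{-cd}$, we have $\|v\|\in[1/2,2]$. Condition on such a value of $\|v\|$. Given $v$, we have $\|Av\|\le4$ except with probability $e^{-k/2}$.

Write $\xi=(\zeta+\zeta')/\sqrt{2k}$, where $\zeta$ and $\zeta'$ are independent standard Gaussian vectors. If $\|Av\|\le4$ and $C_1\ge8$, the event in the lemma implies that some $p\in\mathcal L$ has $\max\{p\cdot\zeta,\,p\cdot\zeta'\}>\alpha\sqrt k/3$. By symmetry, it suffices to treat
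$$\mathcal H=\{\exists p\in\mathcal L:\ p\cdot\zeta>\alpha\sqrt k/3\}.$$

After rescaling, $v$ is uniform on the unit sphere. The list is determined by $\omega$ and the pairs $(a_j,o_j)_{j\le k}$, where
$$a_j\sim\mathcal N(0,I_d),\qquad o_j=a_j\cdot v-\sigma(\zeta_j+\zeta_j'),\qquad s/3\le\sigma\le2s .$$

Let $u=c_2\alpha^2k$ for a small constant $c_2$, and let $\mathcal T=\{v:\Pr(\mathcal H\mid v)\ge e^{-u}\}$. It suffices to show that $\mathcal T$ has measure at most $e^{-c_0d}$. Suppose otherwise.

### 2) A conditioned law and its entropy

Draw $v$ uniformly from $\mathcal T$, and then draw the remaining variables conditionally on $\mathcal H$. Expectations below refer to this law unless stated otherwise. Its density with respect to the original law is at most $e^{2c_0d}$.

Let $\delta_j$ be the expected relative entropy, with respect to the standard Gaussian law, of $(a_j,\zeta_j,\zeta_j')$ given $v$, $\omega$, and the earlier triples. The chain rule gives $\sum_j\delta_j\le u$.

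Introduce the observation $Y_t=tv+B_t$, where $B$ is an independent Brownian motion in $\mathbb R^d$. Let $\mathcal G_{j,t}$ be generated by $\omega$, $(a_l,o_l)_{l\le j}$, and $Y_{[0,t]}$. Let $\mathcal G'_{j,t}$ also include $\zeta_1,\dots,\zeta_j$. With $\gamma$ denoting standard Gaussian laws and densities, define
$$H_j(t)=\mathbb E\,D\big(\mathrm{Law}(\zeta_1,\dots,\zeta_j\mid\mathcal G_{j,t})\,\big\|\,\gamma\big).$$
Clearly $H_0=0$. Given $\mathcal G_{k,0}$, the vector $\zeta$ lies in a known set of Gaussian measure at most $\exp(s^2k-\alpha^2k/18)$. Hence
$$H_k(0)\ge\alpha^2k/18-s^2k. \tag{13}$$

Let $\bar v=\mathbb E[v\mid\mathcal G_{j,t}]$, $\bar v'=\mathbb E[v\mid\mathcal G'_{j,t}]$, and $\Sigma=\mathrm{Cov}(v\mid\mathcal G'_{j,t})$. We use two identities for the observation $Y$, valid for any bounded signal. The derivative in $t$ of the mutual information is half the minimum mean squared error [22]. The derivative of that error is minus the expected squared Frobenius norm of the posterior covariance [23]. Since
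$$H_j(t)-H_j(0)=I(v;Y_{[0,t]}\mid\mathcal G_{j,0})-I(v;Y_{[0,t]}\mid\mathcal G'_{j,0}),$$
they give
$$\dot H_j(t)=\tfrac12\mathbb E\|\bar v'-\bar v\|^2\in[0,\tfrac12],\qquad\int_0^\infty\mathbb E\|\Sigma\|_F^2\,dt\le1. \tag{14}$$

We also need $\bar v'$ to be small. Let $c_0\le10^{-4}$, and consider the original law. The projection of $v$ on the row space of $A$ has norm at most $1/40$, except with probability $e^{-cd}$. Given $(A,Av)$, the remaining component is uniform on a sphere in dimension $d-k$.

Thus any unit vector $\hat v$ computed from $(\omega,A,Av,\zeta,\zeta')$ has $\Pr(v\cdot\hat v>1/20)\le e^{-cd}$. The likelihood ratio of $Y_{[0,t]}$ against Brownian motion has second moment $e^t$. By Cauchy–Schwarz, the bound becomes $e^{t/2-cd/2}$ when $\hat v$ may also use $Y_{[0,t]}$.

Return to the conditioned law, and take $\hat v=\bar v'/\|\bar v'\|$. When $\|\bar v'\|>1/10$, the event $v\cdot\hat v>1/20$ has conditional probability at least $1/20$. Therefore
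$$\epsilon_j(t):=\Pr(\|\bar v'\|>1/10)\le20\exp(2c_0d+t/2-c_3d), \tag{15}$$
where $c_3>0$ does not depend on $c_0$.

### 3) Adding one measurement

We claim that
$$H_{j+1}(t)-H_j(t)\le C_2\dot H_j(t)+C(\delta_{j+1}+s^2)+\frac Cs\Big[(\mathbb E\|\Sigma\|_F^2)^{1/4}+\epsilon_j(t)\Big]^{1/5}, \tag{16}$$
with constants independent of $c_0$.

Drop the index $j+1$ from the new variables, and put $\tilde o=o+\sigma\zeta=a\cdot v-\sigma\zeta'$. Let $m$ and $m'$ be the projections of $\bar v$ and $\bar v'$ on the ball of radius $1/10$. Set
$$V=1-\|m\|^2+\sigma^2,\qquad V'=1-\|m'\|^2+\sigma^2,$$
and let $\varphi_V$ be the $\mathcal N(0,V)$ density.

Write $f$ for conditional densities. By Bayes' rule, the left side of (16) equals
$$\mathbb E\ln\frac{f(a,\tilde o,\zeta\mid\mathcal G'_{j,t})}{f(a,o\mid\mathcal G_{j,t})\,\gamma(\zeta)} .$$
Replacing $f(a,o\mid\mathcal G_{j,t})$ by $\gamma(a)\varphi_V(o-a\cdot m)$ can only increase this expectation. Let $f_1=\gamma(a)\gamma(\zeta)\varphi_{V'}(\tilde o-a\cdot m')$, and let $f$ now denote the density in the numerator. The increment is at most $T_1+T_2$, where
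$$T_1=\mathbb E\,D(f\|f_1),\qquad T_2=\mathbb E\ln\frac{\varphi_{V'}(\tilde o-a\cdot m')}{\varphi_V(o-a\cdot m)} .$$

*Bound on $T_1$.* Let $f_0$ be the density of $(a,\tilde o,\zeta)$ when $v$ has its posterior law given $\mathcal G'_{j,t}$ and the new triple is an independent standard Gaussian. By convexity and data processing, $\mathbb ED(f\|f_0)\le\delta_{j+1}$. With $r=f_0/f_1$, the variational formula for relative entropy gives
$$D(f\|f_1)\le11D(f\|f_0)+10\ln\mathbb E_{f_0}r^{1/10}.$$

Put $X=\tilde o-a\cdot m'$. Then $r\le(2/\sigma)e^{X^2/(2V')}$ and $V'\ge0.99$. Under $f_0$ and given $v$, the variable $X$ is centered Gaussian with variance at most $3/2$. Hence $\mathbb E_{f_0}r^{1/5}\le C/\sigma$. Since $r^{1/10}-1\le r^{1/10}(1-1/r)_+$, Cauchy–Schwarz gives
$$\ln\mathbb E_{f_0}r^{1/10}\le C\sigma^{-1/10}\,\mathrm{TV}(f_0,f_1)^{1/2},$$
where we used the sharper form $\mathbb E_{f_0}r^{1/5}\le C\sigma^{-1/5}$ of the same estimate.

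Let $v,v^*$ be independent posterior samples. Gaussian integration gives
$$\begin{aligned}I&:=\mathbb E_a\int\big(f_0(\tilde o\mid a)-f_1(\tilde o\mid a)\big)^2d\tilde o\\&=\mathbb E_{v,v^*}\Big[\varphi_{\|v-v^*\|^2+2\sigma^2}(0)-2\varphi_{\|v-m'\|^2+\sigma^2+V'}(0)+\varphi_{2V'}(0)\Big]\le C\sigma^{-3}e,\end{aligned}$$
where
$$e=\mathbb E_{v,v^*}\Big[\big|v\cdot v^*-\|m'\|^2\big|+\big|(v-m')\cdot m'\big|\Big].$$
If $m'=\bar v'$, then $e\le4\|\Sigma\|_F^{1/2}$. Otherwise $e\le4$.

Truncating at $|X|\le x$ gives $\mathrm{TV}(f_0,f_1)\le\sqrt{2xI}+C/x^2$. Choosing $x=I^{-1/5}$ gives $\mathrm{TV}(f_0,f_1)\le CI^{2/5}$. By Jensen's inequality, $T_1$ is at most $11\delta_{j+1}$ plus the last term of (16).

*Bound on $T_2$.* Let $Z=a\cdot(m'-m)-\sigma\zeta$ and $\eta=\|m'-m\|+\sigma$. The logarithm in $T_2$ equals
$$\frac12\ln\frac V{V'}+\frac12\Big(\frac1V-\frac1{V'}\Big)X^2+\frac{XZ}V+\frac{Z^2}{2V}.$$
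Given $v$ and the entire past, this is a constant plus a quadratic form in $(a,\zeta,\zeta')$ with Frobenius norm $O(\eta)$. Under the Gaussian law, its centered log moment generating function at a small absolute parameter is $O(\eta^2)$. By the variational formula, $T_2$ exceeds the corresponding Gaussian expectation by at most $C(\mathbb E\eta^2+\delta_{j+1})$.

Average that Gaussian expectation over $v$ given $\mathcal G'_{j,t}$. If $m'=\bar v'$, then $\mathbb EX^2=V'$ and $\mathbb EXZ=0$, so the result is
$$\tfrac12\big(\ln(V/V')+V'/V-1\big)+O(\eta^2)=O(\eta^2).$$
Otherwise it is $O(1)$. Projection on a ball is nonexpansive, so (14) gives $\mathbb E\eta^2\le4\dot H_j(t)+2\sigma^2$. This proves (16).

### 4) Trading measurements for observation time

Let $\bar H_j(t)=k^{-1}\int_t^{t+k}H_j(t')\,dt'$. By (14), its derivative is $(1/k)$-Lipschitz. Choose $c_0$ small enough that (15) is at most $e^{-cd}$ for all $t\le(C_2+1)k$.

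Average (16) over $[t,t+k]$, for $t\le C_2k$. By (14) and Jensen's inequality, the last term averages to at most $Cs^{-1}k^{-1/20}\le Cs^2$. Hence
$$\bar H_{j+1}(t)\le\bar H_j(t+C_2)+C(\delta_{j+1}+s^2).$$
Iterating from $j=k-1$ down to $j=0$, and using $H_0=0$, we obtain
$$H_k(0)\le\bar H_k(0)\le C(u+s^2k)=C(c_2\alpha^2+s^2)k .$$
For small $c_2$ and large $C_1$, this contradicts (13). ∎
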